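# How Many Perturbation Directions Does Divergence-Based Distributionally Robust Optimization Need? Sharp Limits of Fast Variability Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast variability approximation (FVA) replaces ϕ-divergence distributionally robust optimization (DRO) by a step along one direction, which is reused for every radius ρ. We determine how far this idea can be pushed uniformly in the variance of the loss, for smooth convex losses with a nondegenerate interior optimum, bounded standardized loss, and small radii. With $m$ reusable directions, the best worst-case optimality gap is $\rho\,e^{-2\pi\sqrt m}$ up to constant factors. The lower bound allows the directions and step sizes to be chosen with full knowledge of the problem, and uses quadratic losses with gradients of size $O(\sqrt m)$. We also find how a variance floor reduces the number of directions, including the leading constant. Directions taken from higher-order expansions achieve only $\rho/m^2$. The lower bound persists for i.i.d. data and radii of order $1/n$, under a fixed distribution whose optimal loss has zero variance.

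## 1 Introduction

Given a loss $\ell(x,\zeta)$ and a baseline distribution $P$, divergence-based DRO solves

$$\min_{x\in\mathcal X}\Big\{Z^{\rm DRO}(\rho,x):=\sup_{Q\ll P:\ D_\phi(Q\|P)\le\rho}\mathbb E_Q[\ell(x,\zeta)]\Big\}.$$

The radius $\rho$ is usually tuned, so the solution $x^{\rm DRO}(\rho)$ is needed at many radii. Lam and Lakhnichi [10] propose FVA to remove this cost. Starting from the minimizer $x^*$ of $Z(x)=\mathbb E_P[\ell(x,\zeta)]$, they move a distance proportional to $\sqrt\rho$ along a direction that does not depend on $\rho$. They bound the resulting optimality gap by $M\rho$ and, for empirical data, the distance to the DRO solution by $O(\rho)$.

Two features make FVA attractive: 1) *reuse:* one direction serves all radii; 2) *small variance:* it aims to inherit the advantage of DRO over empirical optimization (EO) when the optimal loss has small variance [5]. We show that these features are in tension. The constants and admissible radii in [10] may depend on the problem. When the standard deviation of the loss is comparable to $\sqrt\rho$ or smaller, the DRO path bends, and the relevant quantity is the best $M$ that holds uniformly. Table 1 summarizes our bounds on it.

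**Table 1:** Worst-case gap divided by $2\rho/\phi''(1)$, under Assumption 1 below, for small radii and no variance floor

| Directions | Number | Normalized gap | Result |
|---|---|---|---|
| None (keep $x^*$) | 0 | at most $1/2+o(1)$ | Section 2 |
| FVA, with the best step sizes | 1 | at least $1/200$ | Theorem 3 |
| Taylor directions | $m$ | $\Theta(m^{-2})$ | Theorem 3 |
| **Best possible** | $m$ | $\Theta(e^{-2\pi\sqrt m})$ | Corollary 1 |

Expansions of DRO are developed in [9, 5, 8]. More recently, [11] studies when perturbations improve on EO statistically, and [13] analyzes a shrinkage path for Wasserstein DRO. For general solution paths, [7] studies grids of size $\varepsilon^{-1/2}$, and [3] uses $O(\log(1/\varepsilon))$ basis functions for an analytic path, with constants that depend on the path.

Technically, the closest works are on reduced bases, rational Krylov spaces and Cauchy matrices [12, 4, 16, 1]. They give geometric rates that deteriorate with a condition number, and we borrow their interpolation approach. Our nodes follow Newman [15] and Ganelius [6]; see also [18]. Given these tools, a root-exponential upper bound is to be expected. Our contribution is a lower bound against *every* choice of directions, and a construction that matches it in both the exponent and the dependence on the variance. Together they answer the question: *How many directions must be stored to reproduce DRO at all small radii?*

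## 2 Limits of Directed Perturbation: Basic Ideas

Let $\phi:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous and $C^3$ near 1, with $\phi(1)=\phi'(1)=0<\phi''(1)$. We index the radius by

$$r=\sqrt{2\rho/\phi''(1)}.$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2(P)$ or operator norm. The letters $c,C$ denote positive absolute constants.

**Assumption 1** (Regularity with constant $K\ge1$ and variance floor $v\ge0$)**.**

1. *$\mathcal X\subset\mathbb R^d$ is compact and convex, and contains the ball of radius $1/K$ around $x^*=0$. The loss is bounded, and convex in $x$.*
2. *$|\nabla\ell(0,\zeta)|\le K$. On that ball, $\nabla^2\ell(\cdot,\zeta)$ has norm at most $K$ and is $K$-Lipschitz.*
3. *$\nabla^2Z(0)=I$ and $\Sigma:=\mathrm{Cov}_P(\nabla\ell(0,\zeta))\preceq I$.*
4. *The centered loss $b=\ell(0,\zeta)-Z(0)$ has $\sigma:=\|b\|>0$ and $|b|\le K\sigma$.*
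5. *$\mathrm{Var}_P(\ell(x,\zeta))\ge v^2$ for all $x\in\mathcal X$.*

Item 3 is a normalization. When the Hessian is positive definite, it follows by rescaling the loss and changing coordinates. With $g=\mathrm{Cov}_P(\ell(0,\zeta),\nabla\ell(0,\zeta))$, the FVA solution is $-rg/\sigma$.

A method with $m$ reusable directions returns decisions in a subspace $V$ of dimension at most $m$. We grant it the best coefficients at each radius up to $\bar r$, and define

$$\Delta(r,x)=Z^{\rm DRO}(\rho,x)-Z^{\rm DRO}(\rho,x^{\rm DRO}(\rho)),\qquad M(V)=\sup_{0<r\le\bar r}\ \inf_{x\in V\cap\mathcal X}\frac{\Delta(r,x)}{r^2}.$$

For an accuracy $\varepsilon\in(0,1/2]$ and a relative variance floor $\theta\in[0,1]$, put

$$L=\log\frac1\varepsilon,\qquad \Lambda=\log\frac1{\max\{\theta,\varepsilon\}},\qquad m_0(\varepsilon,\theta)=\frac{\Lambda(2L-\Lambda)}{4\pi^2}.$$

**Theorem 1** (Number of Directions)**.** *There is an absolute constant $C$ such that:*

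1) *For every $\bar r$ that is small enough in terms of $\varepsilon$ and $\phi$, some problem satisfying Assumption 1 with $K\le CL$, $v>0$ and $v\ge\theta\bar r$ has the following property. For every subspace $V$ with $\dim V\le m_0(\varepsilon,\theta)-CL$, there is $r\in(0,\bar r]$ at which*
$$\Delta(r,x)\ge2\varepsilon r^2\quad\text{and}\quad|x-x^{\rm DRO}(\rho)|\ge\sqrt\varepsilon\,r\qquad\text{for all }x\in V\cap\mathcal X.$$

2) *For every $K$ there is $c_{K,\phi}>0$ such that, if $\bar r\le c_{K,\phi}\,\varepsilon^2$, every problem satisfying Assumption 1 with $v\ge\theta\bar r$ has a subspace $V$ with $\dim V\le m_0(\varepsilon,\theta)+CL$ and $M(V)\le\varepsilon$.*

Since $m_0\ge\Lambda L/(4\pi^2)$, the two parts agree to leading order whenever $\Lambda\to\infty$. The required number of directions grows as the variance floor falls, and saturates at $L^2/(4\pi^2)$ once $v\le\varepsilon\bar r$. The remainder is small enough to identify the best gap up to a constant factor.

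**Corollary 1.** *Let $m\ge1$. For all sufficiently small $\bar r$, some problem satisfying Assumption 1 with $K\le C\sqrt m$ and $v>0$ has*
$$\inf_{\dim V\le m}M(V)\ge c\,e^{-2\pi\sqrt m}.$$
*Conversely, if $\bar r$ is small enough in terms of $m,K,\phi$, this infimum is at most $Ce^{-2\pi\sqrt m}$ for every problem satisfying Assumption 1.*

Thus no fixed number of directions improves the $O(\rho)$ gap of [10] to $o(\rho)$ uniformly in the variance. Nor does any fixed number give a uniform distance $o(\sqrt\rho)$ to the DRO solution. This is consistent with [10], because our hard problems depend on $\bar r$.

The proofs rest on the local model

$$F_r(x)=\tfrac12|x|^2+r\|b+Gx\|,\qquad Gx=\langle\nabla\ell(0,\zeta),x\rangle. \tag{1}$$

We show that (1) reproduces DRO gaps near $x^*$ up to $O(r^{5/2})$, however small $\sigma$ is. Its second term is $r$-Lipschitz, so $F_r(0)-\min F_r\le r^2/2$, which gives the first row of Table 1. FVA linearizes the norm in (1). The exact minimizers instead trace the ridge path $-(\Sigma+\tau I)^{-1}g$, which can turn in a new direction at each scale of the spectrum of $\Sigma$. We construct a spectrum that makes these turns as hard to capture as possible.

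## 3 Data-Driven Limits

Small variance need not be arranged by tying the problem to the radius. If the population loss at $x^*$ has zero variance, sampling error alone can give the EO solution a variance of order $1/n$, which is also the order of the statistically motivated radius. Consider

$$\ell(x,\zeta)=\tfrac12|x|^2+\langle\zeta,x\rangle,\qquad\mathbb E_P[\zeta]=0,\qquad\mathcal X=\{|x|\le1\}, \tag{2}$$

so that $x^*=0$ and $\ell(x^*,\zeta)=0$. Given $n$ i.i.d. observations, let $\hat x^{\rm EO}$, $\hat x^{\rm DRO}$ and $\Delta_n$ denote the solutions and the gap under the empirical distribution $P_n$.

**Theorem 2.** *For every $m\ge1$ and $\alpha\in(0,1)$, there are a dimension $d$, a finitely supported $P$ in (2), and $O(m)$ positive numbers $\rho_j$, none depending on $n$, such that the following holds with probability at least $1-\alpha$ for all large $n$. For every subspace $V$ of dimension at most $m$, there is a radius $\rho=\rho_j/n$ at which all $x\in(\hat x^{\rm EO}+V)\cap\mathcal X$ satisfy*

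$$\min\big\{\Delta_n(r,x),\ |x-\hat x^{\rm DRO}(\rho)|^2\big\}\ge c\,e^{-2\pi\sqrt m}\,r^2.$$

Here $V$ may depend on the data. The dimension in our construction is large, and we have not optimized it. For the FVA direction itself, the discrepancy can consume nearly all of the statistical gain.

**Proposition 1.** *For every $\alpha\in(0,1)$, there are a finitely supported $P$ in (2) and a constant $\rho_0$ such that, for all large $n$, the following hold with probability at least $1-\alpha$. First, $\hat x^{\rm DRO}(\rho)=x^*$ for all $\rho\ge\rho_0/n$. Second, every $x$ on the line through $\hat x^{\rm EO}$ in the empirical FVA direction satisfies*
$$Z(x)-Z(x^*)\ge(1-\alpha)\big(Z(\hat x^{\rm EO})-Z(x^*)\big)>0.$$

These examples are the zero-variance endpoint of the regime that motivates FVA, and lie just outside the positive-variance assumption of [10]. The regret of EO here is of order $1/n$, so a generalization bound with an $O(1/n)$ remainder does not detect the difference.

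## 4 Computational Comparisons

A natural way to refine FVA is to retain more terms of the expansion in $r$. The first $m$ Taylor coefficients of the minimizer of (1) span

$$V_m=\mathrm{span}\{g,\Sigma g,\dots,\Sigma^{m-1}g\},$$

and $V_1$ is the FVA line.

**Theorem 3** (Taylor Directions)**.** *Let $m\ge1$. If $\bar r$ is small enough in terms of $m,K,\phi$, then $M(V_m)\le4/(m+1)^2$ under Assumption 1. For all sufficiently small $\bar r$, some problem satisfying Assumption 1 with $K=2\sqrt{m+1}$ and $v>0$ has $M(V_m)\ge1/(50(m+1)^2)$.*

This comparison adapts classical Krylov arguments [14, 2]. It shows that Taylor expansion needs order $\varepsilon^{-1/2}$ directions where order $\log^2(1/\varepsilon)$ suffice. Each direction in Theorem 1(2) costs one multiplication by $\Sigma$ or one linear solve with a shift of $\Sigma$, and the shifts depend only on $\varepsilon$ and $\theta$. Each radius then requires only minimizing (1) over $V$.

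The lower bound in Corollary 1 applies to any method that returns affine combinations of $x^*$ and $m$ stored decisions. These may be bootstrap solutions, or exact DRO solutions on an adaptively chosen grid. It bounds the number of directions rather than the running time. For example, solving (1) in all $d$ coordinates at each radius gives a uniform gap of $O(\rho^{5/4})$.

The appendix contains the proofs. Section A reduces DRO to (1), and Section B gives two estimates on nodes. Sections C and D prove Theorem 1 and Corollary 1. Section E proves the data-driven results, and Section F proves Theorem 3.

## A Reduction to the Local Model

Constants in $O_*(\cdot)$ depend only on $K$ and $\phi$. For bounded centered $Y$, let $R(Y)$ be the supremum of $\mathbb E_Q[Y]$ over the uncertainty set. This functional is sublinear and nonnegative. We first record a version of the familiar expansion [9, 5].

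**Lemma 1.** $\big|R(Y)-r\|Y\|\big|\le C_\phi\,r^2\|Y\|_\infty$.

*Proof.* Scale so that $\|Y\|_\infty=1$, and put $s=\|Y\|$ and $\psi(u)=\phi(1+u)/\phi''(1)$. Then $R(Y)$ is the supremum of $\mathbb E[UY]$ over centered $U\ge-1$ with $\mathbb E\psi(U)\le r^2/2$. There are $A>0$ and $\lambda_0\in(0,1)$ such that both $\psi(u)$ and its conjugate $\psi^*(u)$ are at most $u^2/2+A|u|^3$ for $|u|\le\lambda_0$. Fenchel's inequality gives

$$R(Y)\le\frac{r^2}{2\lambda}+\frac{\lambda s^2}2+A\lambda^2s^2\qquad(0<\lambda\le\lambda_0).$$

If $s\le r/\lambda_0$, take $\lambda=\lambda_0$. Then both $R(Y)$ and $rs$ lie in $[0,C_\phi r^2]$.

Otherwise take $\lambda=r/s$, which gives $R(Y)\le rs+Ar^2$. The choice $U=\lambda Y/(1+A\lambda)$ is feasible, since $\mathbb E\psi(U)\le\frac{r^2}{2}\frac{1+2A\lambda}{(1+A\lambda)^2}$. It gives $R(Y)\ge rs-Ar^2$. ∎

Let $y(r)$ minimize $F_r$ over $\mathbb R^d$. Since $G^*G=\Sigma\preceq I$, we have $|y(r)|\le r$. Strong convexity gives

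$$F_r(x)-\min F_r\ge\tfrac12|x-y(r)|^2. \tag{3}$$

**Lemma 2.** *Under Assumption 1, let $r$ be small enough in terms of $K$ and $\phi$. Then*
$$\Delta(r,x)=F_r(x)-\min F_r+O_*(r^{5/2})\qquad\text{for }|x|\le3r,$$
*and $\Delta(r,x)\ge r^2$ for all other $x\in\mathcal X$. Every DRO solution satisfies $|x^{\rm DRO}(\rho)-y(r)|=O_*(r^{5/4})$.*

*Proof.* For $|x|\le3r$, Taylor's theorem and $\nabla Z(0)=0$ give

$$\ell(x,\cdot)=Z(x)+b+Gx+E_x,\qquad\mathbb E E_x=0,\qquad\|E_x\|_\infty\le K|x|^2, \tag{4}$$

and $Z(x)=Z(0)+|x|^2/2+O_*(r^3)$. Put $h=Gx$, so that $\|h\|_\infty\le3Kr$. By sublinearity and Lemma 1,

$$Z^{\rm DRO}(\rho,x)=Z(0)+|x|^2/2+R(b+h)+O_*(r^3).$$

We claim that

$$R(b+h)-R(b)=r\|b+h\|-r\|b\|+O_*(r^{5/2}). \tag{5}$$

If $\sigma\le\sqrt r$, this follows from Lemma 1 and $\|b\|_\infty\le K\sigma$.

If $\sigma>\sqrt r$, put $T=\sigma/\sqrt r>1$. For all $z$ we have $0\le\|b+z\|-\sigma-\langle b,z\rangle/\sigma\le\|z\|^2/(2\sigma)$. Together with Lemma 1, this yields

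$$\frac{R(b\pm Th)-R(b)}T=\pm\frac{r\langle b,h\rangle}\sigma+O_*\Big(\frac{r^2\sigma}T\Big)=\pm\frac{r\langle b,h\rangle}\sigma+O_*(r^{5/2}).$$

By convexity, $R(b+h)-R(b)$ lies between $(R(b)-R(b-Th))/T$ and $(R(b+Th)-R(b))/T$. Also $r\|b+h\|-r\|b\|=r\langle b,h\rangle/\sigma+O_*(r^3/\sigma)$. This proves (5).

Thus, on the ball of radius $3r$, the difference $Z^{\rm DRO}-F_r$ is constant up to $O_*(r^{5/2})$. On its boundary, (3) gives $F_r-\min F_r\ge2r^2$. Hence $Z^{\rm DRO}$ exceeds its value at $y(r)$ by at least $r^2$ on the boundary and, by convexity, outside the ball. All DRO solutions therefore lie in the ball. The gap estimates follow, and (3) gives the distance estimate. ∎

**The ridge path.** Let $\mu$ be the spectral measure of $b$ with respect to $GG^*$. It is finitely supported in $[0,1]$. Note that $g=G^*b$. For $\tau>0$ define

$$u_\tau=(GG^*+\tau I)^{-1}b,\qquad y_\tau=-G^*u_\tau=-(\Sigma+\tau I)^{-1}g,\qquad r_\tau^2=\|u_\tau\|^2=\int\frac{d\mu(s)}{(s+\tau)^2}.$$

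Then $b+Gy_\tau=\tau u_\tau$, so $\nabla F_{r_\tau}(y_\tau)=y_\tau+G^*u_\tau=0$. That is, $y(r_\tau)=y_\tau$. The radius $r_\tau$ decreases continuously to 0 as $\tau\to\infty$. These identities hold for any contraction $G$ from $\mathbb R^d$ into a Hilbert space and any $b\ne0$.

## B Two Estimates on Nodes

Let

$$f(t)=\log\coth(\pi|t|)=2\sum_{k\ge1\text{ odd}}\frac{e^{-2\pi k|t|}}k.$$

If $z/z'=e^{2\pi t}$ with $z,z'>0$, then $|z-z'|/(z+z')=e^{-f(t)}$. The function $f$ is convex and decreasing on $(0,\infty)$, and equals $\log(1/t)+O(1)$ on $(0,1]$. The series gives

$$\int_{\mathbb R}f=\frac\pi4,\qquad f(t)\ge2e^{-2\pi|t|},\qquad\int_A^\infty(1+t-A)f(t)\,dt\le Ce^{-2\pi A}\quad(A\ge0). \tag{6}$$

For $j\ge1$, let $I_j=[\sqrt{j-1},\sqrt j]$ have length $h_j\le1$ and midpoint $t_j$. Define $\omega=1/h_j=2t_j$ on $I_j$, so that $|\omega(u)-2u|\le1$. Comparison with an integral shows that

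$$\sum_jh_je^{-\pi|t-t_j|}\le C\qquad\text{for all }t. \tag{7}$$

Part (b) of the next lemma is a truncated form of Ganelius's inequality [6, 18].

**Lemma 3.** *(a) For every $i$, we have $\sum_{j\ne i}f(t_i-t_j)\le\pi t_i/2+\log h_i+C$.*

*(b) For integers $0\le J<N$, there is a multiset $\mathcal T$ of at most $N-J+C\sqrt N$ real numbers such that $\sum_{u\in\mathcal T}f(t-u)\ge\pi t/2-C$ for all $t\in[\sqrt J,\sqrt N]$.*

*Proof.* (a) For $j\ne i$, Jensen's inequality gives $f(t_i-t_j)\le\int_{I_j}f(t_i-u)\omega(u)\,du$. The corresponding integral over $I_i$ is at least $f(h_i)\ge-\log h_i-C$. The integral over $[0,\infty)$ is at most $\int_{\mathbb R}f(z)(2t_i+2|z|+1)\,dz\le\pi t_i/2+C$. Subtracting gives the claim.

(b) If $t\notin I_j$, convexity bounds the mean of $f(t-\cdot)$ on $I_j$ by the average of its two endpoint values. If $t\in I_j$, the same holds up to an additive constant, because the mean is at most $f(h_j)+C$ and both endpoint values are at least $f(h_j)$. Therefore

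$$\sum_{j=J}^Nf(t-\sqrt j)\ge\int_{\sqrt J}^{\sqrt N}f(t-u)(2u-1)\,du-C.$$

The integral over all of $\mathbb R$ equals $(2t-1)\pi/4$. By (6), the two omitted tails contribute at most $C\sqrt N\,(e^{-2\pi(t-\sqrt J)}+e^{-2\pi(\sqrt N-t)})$. Adding $O(\sqrt N)$ copies of the nodes $\sqrt J$ and $\sqrt N$ compensates for them, again by (6). ∎

## C The Lower Bound

Fix integers $0\le J<N$. For $J<i\le N$, define

$$a=e^{-2\pi\sqrt N},\qquad\tau_i=ae^{2\pi t_i}<1,\qquad\mu_i=h_i\tau_i^{1/2}.$$

**Lemma 4** (A Hard Spectrum)**.** *Suppose $\mu$ consists of masses $\mu_i$ at the points $\tau_i$ and a mass $\mu_0\le\tau_{J+1}^{1/2}$ at 0. There are absolute constants $c_1,C_1$ such that $r_{\tau_j}\le C_1\tau_j^{-3/4}$ for all $j$, and every subspace $V$ with $\dim V\le N-J-\sqrt N$ satisfies*

$$\max_{J<j\le N}\frac{\mathrm{dist}(y_{\tau_j},V)^2}{r_{\tau_j}^2}\ge c_1a.$$

*Proof.* The first claim follows from (7), because

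$$\tau_j^{3/2}r_{\tau_j}^2\le1+\sum_ih_i\frac{\tau_i^{1/2}\tau_j^{3/2}}{(\tau_i+\tau_j)^2}\le1+\sum_ih_ie^{-\pi|t_i-t_j|}.$$

Let $b_i$ be the spectral component of $b$ at $\tau_i$. The vectors $G^*b_i$ are orthogonal with squared norms $\tau_i\mu_i$, and $y_\tau=-\sum_iG^*b_i/(\tau_i+\tau)$. Projecting $V$ onto their span increases neither its dimension nor its distance to any $y_\tau$. We may therefore work in that span, with the normalized $G^*b_i$ as a basis. The matrix with columns $-h_j^{1/2}\tau_j^{3/4}y_{\tau_j}$ is then

$$T_{ij}=\frac{(h_ih_j)^{1/2}(\tau_i\tau_j)^{3/4}}{\tau_i+\tau_j}.$$

By the Cauchy inversion formula [17], the inverse of $[1/(\tau_i+\tau_j)]$ has entries

$$\frac{4\tau_i\tau_j}{\beta_i\beta_j(\tau_i+\tau_j)},\qquad\text{where }\ \beta_i=\prod_{k\ne i}\frac{\tau_i-\tau_k}{\tau_i+\tau_k}.$$

Lemma 3(a) gives $|\beta_i|\ge c\,h_i^{-1}(a/\tau_i)^{1/4}$. Consequently,

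$$|(T^{-1})_{ij}|\le\frac C{\sqrt a}(h_ih_j)^{1/2}\frac{(\tau_i\tau_j)^{1/2}}{\tau_i+\tau_j}\le\frac C{\sqrt a}(h_ih_j)^{1/2}e^{-\pi|t_i-t_j|}.$$

The Schur test with weights $h_i^{1/2}$, together with (7), yields $\|T^{-1}\|\le C/\sqrt a$.

Let $\Pi$ be the orthogonal projection onto $V^\perp$. Its rank is at least $\sqrt N$, so the Frobenius norm satisfies

$$c\,a\sqrt N\le\|\Pi T\|_F^2=\sum_jh_j\tau_j^{3/2}\,\mathrm{dist}(y_{\tau_j},V)^2\le C_1^2\Big(\sum_jh_j\Big)\max_j\frac{\mathrm{dist}(y_{\tau_j},V)^2}{r_{\tau_j}^2}.$$

Finally, $\sum_jh_j\le\sqrt N$. ∎

*Proof of Theorem 1(1).* Let $N$ be the largest positive integer with $c_1e^{-2\pi\sqrt N}\ge6\varepsilon$. Let $J$ be the smallest nonnegative integer with $ae^{2\pi\sqrt J}\ge C_1\theta$. Then $2\pi\sqrt N=L+O(1)$ and $2\pi\sqrt J=L-\Lambda+O(1)$, so

$$N-J-\sqrt N\ge m_0(\varepsilon,\theta)-CL.$$

If $N$ does not exist, or if $J\ge N$, the assertion is vacuous for large $C$.

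Take $\mu_0=\tau_{J+1}^{1/2}$ and $\gamma=\bar r\,\tau_{J+1}^{3/4}/C_1$. Let $\zeta=(\xi_0,\xi_{J+1},\dots,\xi_N)$ consist of independent uniform signs. On the unit ball of $\mathbb R^{N-J}$, define

$$\ell(x,\zeta)=\tfrac12|x|^2+\sum_{i=J+1}^N\xi_i\big(\sqrt{\tau_i}\,x_i+\gamma\sqrt{\mu_i}\big)+\gamma\sqrt{\mu_0}\,\xi_0.$$

Assumption 1 holds with $K=\sqrt{N+1}\le CL$ and

$$v=\gamma\sqrt{\mu_0}=\bar r\,\tau_{J+1}/C_1\ge\theta\bar r.$$

The local model is that of Lemma 4 with $b$ multiplied by $\gamma$. This multiplies both $y_\tau$ and $r_\tau$ by $\gamma$, so all the radii used in that lemma are at most $\bar r$. At one of them, $\mathrm{dist}(y(r),V)^2\ge6\varepsilon r^2$. By (3), $F_r-\min F_r\ge3\varepsilon r^2$ on $V$. For small $\bar r$, Lemma 2 gives both conclusions. ∎

## D The Upper Bound

Let $q$ be a polynomial of degree at most $m$ with no zero in $[0,1]$, and set

$$V=\{p(\Sigma)q(\Sigma)^{-1}g:\ \deg p<m\}.$$

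Given $\eta\in(0,1]$, call $\tau>0$ *resolved* if some polynomial $p$ of degree at most $m$ has $p(-\tau)=q(-\tau)$, and $e=p/q$ satisfies

$$\sup_{0\le s\le1}\ s\,(1+s/\tau)\,e(s)^2\le\eta. \tag{8}$$

**Lemma 5.** *Let Assumption 1 hold with $v\ge\theta\bar r$ and $\bar r\le c_{K,\phi}\,\eta^2$. If every $\tau\ge\tau_0:=\max\{\eta,\theta/2\}$ is resolved, then $M(V)\le2\eta$.*

*Proof.* First suppose $r=r_\tau$ with $\tau\ge\tau_0$. The point $x=y_\tau-e(\Sigma)y_\tau$ lies in $V$, because $s+\tau$ divides $q-p$. By (8),

$$|x-y_\tau|^2+\frac{\|G(x-y_\tau)\|^2}\tau=\int\frac{s(1+s/\tau)e(s)^2}{(s+\tau)^2}\,d\mu(s)\le\eta r^2. \tag{9}$$

The quadratic $|x|^2/2+\|b+Gx\|^2/(2\tau)+\tau r^2/2$ majorizes $F_r$. It is minimized at $y_\tau$, where it equals $F_r$. Hence (9) gives $F_r(x)-\min F_r\le\eta r^2/2$, and also $|x|\le2r$.

It remains to treat $r_0:=r_{\tau_0}<r\le\bar r$. By (4) and the variance floor,

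$$\tau_0r_0=\|b+Gy_{\tau_0}\|\ge\theta\bar r-Kr_0^2.$$

Thus $\tau_0\ge\theta-K\bar r\ge\theta-\eta/2$. This excludes $\tau_0=\theta/2>\eta$, so $\tau_0=\eta$ in this case.

Use the point $x$ constructed for $\tau_0$. By (9), $\|b+Gx\|\le2\eta r_0$. Since $\min F_r\ge\min F_{r_0}$,

$$F_r(x)-\min F_r\le\eta r_0^2/2+2\eta r_0(r-r_0)\le\eta r^2.$$

In both cases, passing to $\Delta$ by Lemma 2 adds at most $\eta r^2$. ∎

*Proof of Theorem 1(2).* Take $\eta=\varepsilon/2$, so that $\tau_0=e^{-\Lambda}/2$. Put $\beta=\tau_0/2$ and $a=c_2\varepsilon$, where $c_2\le1/4$ is a small absolute constant. Apply Lemma 3(b) with

$$J=\Big\lfloor\frac{\log^2(\beta/a)}{4\pi^2}\Big\rfloor,\qquad N=\Big\lceil\frac{\log^2(2/a)}{4\pi^2}\Big\rceil,$$

and set $z_u=ae^{2\pi u}$ for $u\in\mathcal T$. Then $|\mathcal T|\le m_0(\varepsilon,\theta)+O(L)$, and

$$B(z):=\prod_{u\in\mathcal T}\frac{z-z_u}{z+z_u}\quad\text{satisfies}\quad|B(z)|\le C(a/z)^{1/4}\qquad(\beta\le z\le2), \tag{10}$$

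where $C$ does not depend on $c_2$. Let $\mathcal D$ be the set of the $O(L)$ integer powers of two in $[\tau_0,2]$. Define

$$q(s)=\prod_{u\in\mathcal T}(s+\beta+z_u)\prod_{\tau'\in\mathcal D}(s+\tau'),\qquad k=\lceil\log_4(2/\eta)\rceil,\qquad m=\deg q+k.$$

Then $m\le m_0(\varepsilon,\theta)+O(L)$. We check that every $\tau\ge\tau_0$ is resolved.

If $q(-\tau)=0$, take $p=0$. If $\tau>2$, take $e(s)=(-s/\tau)^k$, for which the left side of (8) is at most $2\cdot4^{-k}\le\eta$.

Otherwise choose $\tau'\in\mathcal D\cap[\tau,2\tau)$ and take

$$e(s)=B(s+\beta)\,B(\tau-\beta)\,\frac{\tau'-\tau}{\tau'+s}.$$

Then $eq$ is a polynomial of degree at most $m$. Moreover $e(-\tau)=1$, because $B(-z)B(z)=1$. Using (10) and $\tau-\beta\ge\tau/2\ge\beta$, we obtain for $0<s\le1$

$$s\Big(1+\frac s\tau\Big)e(s)^2\le\frac{s(s+\tau)}\tau\cdot\frac{Ca}{\sqrt{s\tau}}\cdot\frac{\tau^2}{(s+\tau)^2}=Ca\,\frac{\sqrt{s\tau}}{s+\tau}\le\eta,$$

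provided $c_2$ is small enough. Lemma 5 gives $M(V)\le\varepsilon$. ∎

By partial fractions, $V$ is spanned by $m$ vectors of the forms $\Sigma^jg$ and $(\Sigma+zI)^{-j}g$. These can be generated successively at the cost stated in Section 4.

*Proof of Corollary 1.* Take $\theta=0$, so that $m_0=L^2/(4\pi^2)$. For a large absolute constant $C'$, apply Theorem 1(1) with $L=2\pi\sqrt m+C'$ and Theorem 1(2) with $L=2\pi\sqrt m-C'$. If the latter is below $\log2$, then $m$ is bounded, and $V=\{0\}$ suffices because $M(\{0\})\le1$ for small $\bar r$. ∎

## E Derivation of the Data-Driven Results

For the loss (2), let $\bar\zeta$ and $\Sigma_n$ be the empirical mean and covariance. With probability tending to one, $\hat x^{\rm EO}=-\bar\zeta$. By the central limit theorem and the law of large numbers, $\sqrt n\,\hat x^{\rm EO}\Rightarrow\mathcal N(0,\Sigma)$ and $\Sigma_n\to\Sigma$.

*Proof of Theorem 2.* In Lemma 4 take $J=0$, $\mu_0=0$, and the smallest $N$ with $N-\sqrt N\ge m$. Then $\sqrt N\le\sqrt m+2$, so $a\ge ce^{-2\pi\sqrt m}$. Write $r_j=r_{\tau_j}$ and $\kappa=\frac16\sqrt{c_1a}\,\min_jr_j$.

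For a large number $D$, let $\zeta$ have $N$ blocks of independent coordinates. Block $i$ has $d_i=\lceil D\mu_i/\tau_i^2\rceil$ coordinates, each uniform on $\{\pm\sqrt{\tau_i}\}$. Define

$$Y(S,w,r)=\arg\min_y\big\{\tfrac12|y|^2+r|S^{1/2}(w+y)|\big\}.$$

This map is continuous, and positively homogeneous in $(w,r)$. It is 1-Lipschitz in $w$, because it is a proximal map minus the identity. The local model (1) for $P_n$, centered at $\hat x^{\rm EO}$, has minimizer $Y(\Sigma_n,\hat x^{\rm EO},r)$.

Let $W$ be the compact set of vectors whose $i$th block has squared norm $\mu_i/\tau_i$ for every $i$. For $w\in W$, the pair $G=\Sigma^{1/2}$, $b=\Sigma^{1/2}w$ has the spectral measure in Lemma 4.

Put $\gamma_n=\sqrt{D/n}$ and $w_n=\hat x^{\rm EO}/\gamma_n$. As $n\to\infty$, the squared norm of block $i$ of $w_n$ converges in distribution to $\tau_i\chi^2_{d_i}/D$. This in turn tends to $\mu_i/\tau_i$ in probability as $D\to\infty$. Fix $D$ so large that, for all large $n$, we have $\mathrm{dist}(w_n,W)\le2\kappa$ with probability at least $1-\alpha/2$.

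Since $\Sigma_n\to\Sigma$ and $Y$ is uniformly continuous on compact sets, with probability at least $1-3\alpha/4$ there is $w\in W$ such that

$$|Y(\Sigma_n,w_n,r_j)-Y(\Sigma,w,r_j)|\le3\kappa\qquad\text{for all }j.$$

On this event, Lemma 4 and homogeneity show that every $V$ of dimension at most $m$ has a radius $r=\gamma_nr_j$ with

$$\mathrm{dist}\big(Y(\Sigma_n,\hat x^{\rm EO},r),V\big)\ge\tfrac12\sqrt{c_1a}\;r.$$

This radius corresponds to $\rho=\rho_j/n$, where $\rho_j=\phi''(1)Dr_j^2/2$.

With probability tending to one, $\hat x^{\rm EO}\ne0$ and $(\tau_1/2)I\preceq\Sigma_n\preceq I$. The centered empirical loss $\langle\zeta-\bar\zeta,\hat x^{\rm EO}\rangle$ is then bounded by a fixed multiple of its standard deviation. So the recentered empirical problem satisfies Assumption 1 with $v=0$ and a constant $K$ independent of $n$. Since $r\to0$, inequality (3) and Lemma 2 complete the proof. ∎

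*Proof of Proposition 1.* Let $\zeta$ have independent symmetric two-point coordinates, of which $D$ have variance 1 and $k^2D$ have variance $1/k$. The regret at $x$ is $|x|^2/2$, and the FVA direction is parallel to $\Sigma_n\hat x^{\rm EO}$. The largest fraction of the EO regret that can be removed along this line is therefore

$$\frac{\langle\hat x^{\rm EO},\Sigma_n\hat x^{\rm EO}\rangle^2}{|\hat x^{\rm EO}|^2\,|\Sigma_n\hat x^{\rm EO}|^2}.$$

As $n\to\infty$ and then $D\to\infty$, this ratio converges in probability to

$$\frac{(\mathrm{tr}\,\Sigma^2)^2}{\mathrm{tr}\,\Sigma\cdot\mathrm{tr}\,\Sigma^3}=\frac{4k}{(k+1)^2}.$$

Fix an integer $k>8/\alpha$ and then a large $D$. The second claim holds with probability at least $1-\alpha/2$ for large $n$.

For the first claim, set $dQ/dP_n=1-\langle\Sigma_n^{-1}\bar\zeta,\zeta-\bar\zeta\rangle$. With probability tending to one, this defines a distribution. It satisfies $\mathbb E_Q[\zeta]=0$ and $D_\phi(Q\|P_n)=O_P(1/n)$. Choose $\rho_0$ so that this divergence is at most $\rho_0/n$ with probability at least $1-\alpha/2$. For $\rho\ge\rho_0/n$, the empirical DRO objective is then at least $|x|^2/2$ and vanishes at 0. Hence its unique minimizer is $x^*$. ∎

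## F Taylor Directions

With $\lambda=1/\tau$, the radius $r_\tau=\sigma\lambda+O(\lambda^2)$ is analytic and invertible near $\lambda=0$. Also $y_\tau=\sum_{k\ge1}(-\lambda)^k\Sigma^{k-1}g$. Hence the Taylor coefficients of $y(r)$ of orders $1,\dots,m$ span $V_m$.

*Proof of Theorem 3.* For the upper bound, define a polynomial $H$ of degree $m$ by

$$H(\sin^2t)=\Big(\frac{\sin((m+1)t)}{(m+1)\sin t}\Big)^2.$$

On $(0,1]$ we have $0\le H(s)\le\min\{1,(m+1)^{-2}/s\}$. Since $H(0)=1$ and all roots of $H$ lie in $(0,1]$, we also have $H(-\tau)\ge1$. Take $q=1$, $e=H/H(-\tau)$ and $\eta=2/(m+1)^2$. For $\tau\ge\eta$, the left side of (8) is at most $(m+1)^{-2}+(m+1)^{-4}/\eta\le\eta$. Lemma 5 with $\theta=0$ gives $M(V_m)\le4/(m+1)^2$.

For the lower bound, we use the chain construction of [14]. Let $D=4(m+1)$, and let $\xi_0,\dots,\xi_{D-1}$ be independent uniform signs. On the unit ball of $\mathbb R^{D-1}$, set

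$$\ell(x,\zeta)=\tfrac12|x|^2+\gamma\xi_0+\tfrac12\sum_{j=1}^{D-1}x_j(\xi_j-\xi_{j-1}).$$

The coefficients of the signs always sum to $\gamma$. Thus Assumption 1 holds with $K=\sqrt D$ and $v=\gamma/\sqrt D$.

The matrix $\Sigma$ is tridiagonal, and $V_m$ is spanned by the first $m$ coordinate vectors. On $V_m$ only $m+1$ signs appear, so $F_r\ge r\gamma/\sqrt{m+1}$ there. The point $x_j=2\gamma(1-j/D)$ makes all $D$ coefficients equal, and has $|x|^2/2\le8\gamma^2(m+1)/3$. Therefore

$$\min_{V_m}F_r-\min F_r\ge\frac{r\gamma}{2\sqrt{m+1}}-\frac{8\gamma^2(m+1)}3.$$

At $r=\bar r$ and $\gamma=3\bar r/(32(m+1)^{3/2})$, the right side equals $3\bar r^2/(128(m+1)^2)$. Since $3/128>1/50$, Lemma 2 gives the claim for small $\bar r$. ∎
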